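# Privacy from Pessimism: Inference-Time Alignment under Mean-Square Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private inference-time alignment measures a reward model in two different norms. Its error $\varepsilon_{\rm RM}$ is a mean square under the base policy, but its sensitivity $\Delta_\infty$ is a supremum over all responses, so one unstable response makes the guarantees vacuous. We ask what privacy costs when sensitivity is also measured in mean square, by $\Delta_2$. Our mechanism, RandITP, adds no noise to the scores and instead randomizes how pessimistic it is. It answers $T$ adaptive prompts with $(\varepsilon,\delta)$-privacy and regret
$$O\Big(\sqrt C\Big(\varepsilon_{\rm RM}+\frac{\Delta_2\sqrt{T\log(1/\delta)}}{\varepsilon}\Big)+\frac{\Delta_\infty\log(2C)\log(1/\delta)}{\varepsilon}\Big)$$
against every comparator, without knowing the comparator's coverage $C$. Only the mean-square sensitivity composes across prompts, and the worst-case sensitivity is paid once. Lower bounds determine the minimax regret up to constants for long deployments and when no bound on $\Delta_\infty$ is available, and up to logarithms in general. Finally, for an ensemble of reward models, mean-square *accuracy* can replace sensitivity altogether, with an optimal number of models.

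## 1 Introduction

Inference-time alignment improves a frozen language model by sampling responses from a base policy $\pi_0$, scoring them with a learned reward model, and returning one. Huang et al. [1] showed that the best achievable regret, the *skyline*, is of order $\sqrt C\,\varepsilon_{\rm RM}$. Here $C$ is the coverage of the comparator and $\varepsilon_{\rm RM}$ is the root-mean-square reward error. Their algorithm InferenceTimePessimism (ITP) attains it.

Jain, Bhattad and Ray Chowdhury [2] pointed out that the returned response leaks the reward model's training data, and gave two private mechanisms, PrivBoN and PrivITP. Both scale their noise to $\Delta_\infty$, the most that one record can move the score of any response. This supremum includes responses that $\pi_0$ almost never produces, where the theory does not even assume the model to be accurate. Lacking a better bound, [2] sets $\Delta_\infty$ to the full reward range when reporting privacy budgets. For $\varepsilon\le1$, both regret bounds then exceed that range.

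*Can privacy be calibrated in the same norm as accuracy?* There is reason for doubt: selection moves probability onto rare responses, where a mean-square bound says least. We show that it can, and determine the price. Write $L=\log(1/\delta)$. Our contributions are as follows.

**(1) Pessimism with a random radius** (RandITP, Section 3). Randomizing one scalar in the pessimistic policy makes it Lipschitz from $L^2(\pi_0)$ to Hellinger distance. The constant does not depend on coverage, the reward range or the number of candidates. This gives the bound in the abstract.

**(2) The mean-square skyline** (Section 4). When $\Delta_\infty\ge\sqrt C\Delta_2$, privacy costs a long deployment $\Theta(\sqrt C\Delta_2\sqrt{TL}/\varepsilon)$. Every mechanism calibrated to $\Delta_\infty$ alone pays $\Omega(\Delta_\infty\sqrt{TL}/\varepsilon)$, which can be larger by an arbitrary factor. With no bound on $\Delta_\infty$, the cost is $\Theta(\Delta_2\sqrt{CT/(\varepsilon\delta)})$. All three rates are capped by the reward range.

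**(3) Accuracy in place of sensitivity** (VoteITP, Section 5). Given $m$ reward models trained on disjoint data, we obtain unconditional privacy and skyline regret with $m=O(\sqrt{TL}/\varepsilon)$, apart from an additive logarithmic term. This number of models is optimal for long deployments.

## 2 Preliminaries

**Inference-time alignment.** The response set is countable. The true reward $r^*$ and the model $\hat r_D$ trained on a dataset $D$ take values in $[0,R]$. For a prompt $x$, let $\|\cdot\|_x$ be the norm of $L^2(\pi_0(\cdot|x))$, and set
$$J(\pi;x)=\mathbb E_{y\sim\pi}\,r^*(x,y),\qquad \mathrm{Reg}(\hat\pi;x)=J(\pi^*;x)-J(\hat\pi;x),\qquad C^{\pi}(x)=\|\pi/\pi_0\|_x^2 .$$
For regret, but never for privacy, we assume $\|\hat r_D-r^*\|_x\le\varepsilon_{\rm RM}$ for a known $\varepsilon_{\rm RM}>0$. We write $z_+=\max(z,0)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

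**Differential privacy.** A deployment answers $T$ adaptively chosen prompts. It is $(\varepsilon,\delta)$-DP if the laws $P,Q$ of its transcript on any two adjacent inputs satisfy $P(E)\le e^\varepsilon Q(E)+\delta$ for all events $E$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le(\varepsilon/100)^2$. Hellinger distance is given by $H(P,Q)^2=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$.

**Definition 2.1.** Reward models $r,r'$ are *$(\Delta_2,\Delta_\infty)$-adjacent* if
$$\sup_x\|r-r'\|_x\le\Delta_2\qquad\text{and}\qquad\|r-r'\|_\infty\le\Delta_\infty .$$

As in [2], a mechanism sees $D$ only through $\hat r_D$. Privacy for this adjacency therefore protects $D$ under every training procedure with these two sensitivities. Taking $\Delta_\infty=R$ removes the second condition.

The sensitivities can be far apart. Consider a least-squares linear head fitted to $N$ private labels in $[0,1]$, with public whitened features in $\mathbb R^d$ of norm $O(\sqrt d)$. Then $\Delta_\infty$ can be of order $d/N$. If the features have second-moment matrix $O(1)\cdot I$ under $\pi_0$, then $\Delta_2=O(\sqrt d/N)$.

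## 3 RandITP: Pessimism with a Random Radius

Suppose the reward error is at most $\theta$ in $L^2(\pi_0)$. The policy with the best worst-case value over that ball is proportional to $\pi_0\cdot(\hat r-\lambda)_+$, where $\lambda$ solves $\|(\hat r-\lambda)_+\|_x=\theta$. RandITP runs this policy with a secret random $\theta$.

We also allow a temperature $\tau\ge0$. Let $\varphi(v)=v+\tau\log v$, the link function of [3], and put
$$\psi=\varphi^{-1},\qquad u=\psi\psi'=\frac{\psi^2}{\psi+\tau}.$$
For $\tau=0$ we take $\psi(z)=u(z)=z_+$.

> **Algorithm 1: RandITP**
>
> **Require:** prompt $x$, base policy $\pi_0$, model $r$, number of candidates $n$, scale $b>0$, temperature $\tau\ge0$.
> 1. Draw $y_1,\dots,y_n\sim\pi_0(\cdot|x)$ and compute $r_i=r(x,y_i)$.
> 2. Draw $S\in[3,5]$ with density $f(s)=\sin^2(\pi(s-3)/2)$, and set $\theta=bS$.
> 3. Find the unique $\lambda$ with $\frac1n\sum_i\psi(r_i-\lambda)^2=\theta^2$.
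> 4. Return $y_i$ with probability proportional to $u(r_i-\lambda)$. Keep $\theta$ and $\lambda$ secret.

Let $\pi_r$ be the law of the output.

**Theorem 3.1 (RandITP stability).** For every $n$, every prompt $x$ and all models $r,r'$,
$$H(\pi_r,\pi_{r'})\le\frac{4\|r-r'\|_x}{b}.$$
If $\tau>0$, then also $|\log(\pi_r(y)/\pi_{r'}(y))|\le4\|r-r'\|_\infty/\tau$ for all $y$.

The proof rests on a cancellation. The normalizer in step 4 is unstable under mean-square perturbations. However, it also appears in the Jacobian of the map $\lambda\mapsto\theta$, so it drops out of the joint density of $\lambda$ and the response.

**Remark 3.2 (Comparison with earlier policies).** Neither large-$n$ policy underlying [2] has this stability.

- For PrivBoN at temperature $\sigma\le R/2$, give reward $R/2$ to a set of mass $e^{-R/(2\sigma)}$ and $0$ elsewhere. Raising half of that set by $\sigma$ moves the policy a constant Hellinger distance, although the change has norm at most $\sigma e^{-R/(4\sigma)}$.
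- For ITP with parameter $\beta$, take two equally likely responses with rewards $2\beta$ and a small $d\ge0$. The second is chosen with probability $d/(4\beta)$, so the distance from the case $d=0$ is of order $\sqrt{d/\beta}$.

### 3.1 Regret guarantee

**Theorem 3.3 (RandITP regret).** If $b\ge\varepsilon_{\rm RM}$ and $n\ge(R/b)^2\log(R/b)$, then simultaneously for all comparators $\pi^*$,
$$\mathrm{Reg}(\pi_{\hat r_D};x)\le\underbrace{10\,b\sqrt{C^{\pi^*}(x)}}_{\text{pessimism}}+\underbrace{\tau\log\Big(10\sqrt{C^{\pi^*}(x)}\Big)}_{\text{temperature}} .$$

The bound makes no distributional assumption on the error and does not degrade with $n$. The one parameter $b$ absorbs both the reward error and the influence of a training record.

### 3.2 Multi-query deployment

**Theorem 3.4 (RandITP privacy).** Running RandITP with fresh randomness on $T$ adaptive prompts is $(\varepsilon,\delta)$-DP for $(\Delta_2,\Delta_\infty)$-adjacent models under either calibration:

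- **(a)** $b\ge6\Delta_2\sqrt{T/(\varepsilon\delta)}$ and $\tau=0$;
- **(b)** $b\ge26\Delta_2\sqrt{TL}/\varepsilon$ and $\tau\ge8\Delta_\infty L/\varepsilon$.

In (b), the temperature does not depend on $T$. Taking the smallest admissible $\tau$ and $b\ge\varepsilon_{\rm RM}$ in Theorem 3.3 gives the bound in the abstract.

**When privacy is free.** The regret is $O(\sqrt{C^{\pi^*}}\varepsilon_{\rm RM})$ against every comparator once
$$\varepsilon\ \ge\ \frac{\Delta_2\sqrt{TL}+\Delta_\infty L}{\varepsilon_{\rm RM}} .$$
This threshold covers the whole deployment and does not involve coverage. The threshold in [2] is $2\Delta_\infty\sqrt{C^{\pi^*}}/\varepsilon_{\rm RM}$ for a single prompt, under Gaussian errors. Proofs are in Appendix B.

## 4 The Mean-Square Skyline

Fix $C\ge2$. Let $\mathrm{Reg}^\star$ be the minimax regret, averaged over $T$ prompts. The infimum is over mechanisms that are $(\varepsilon,\delta)$-DP for $(\Delta_2,\Delta_\infty)$-adjacent models. The supremum is over instances with error at most $\varepsilon_{\rm RM}$ and comparators with coverage at most $C$. Our lower bounds hold even if the mechanism sees the whole model and all prompts in advance.

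**Theorem 4.1 (Lower bounds).**

- **(a)** $\mathrm{Reg}^\star\gtrsim\min\big\{R,\ \Delta_\infty/\varepsilon,\ \Delta_2\sqrt{CT/(\varepsilon\delta)}\big\}$.
- **(b)** If $T\ge2^{15}L$, then $\mathrm{Reg}^\star\gtrsim\min\big\{R,\ \min\{\Delta_\infty,\sqrt C\Delta_2\}\sqrt{TL}/\varepsilon\big\}$.

Part (b) with $\Delta_2=\Delta_\infty$ applies to every mechanism calibrated to the supremum alone, including those of [2].

**Corollary 4.2 (Minimax regret).**

**(i)** With no bound on the worst-case sensitivity, that is, $\Delta_\infty=R$,
$$\mathrm{Reg}^\star\asymp\min\Big\{R,\ \sqrt C\Big(\varepsilon_{\rm RM}+\Delta_2\sqrt{\tfrac{T}{\varepsilon\delta}}\Big)\Big\}.$$

**(ii)** If $\Delta_\infty\ge\sqrt C\Delta_2$ and $T\ge2^{15}L\,\Delta_\infty^2\log^2(2C)/(C\Delta_2^2)$, then
$$\mathrm{Reg}^\star\asymp\min\Big\{R,\ \sqrt C\Big(\varepsilon_{\rm RM}+\frac{\Delta_2\sqrt{TL}}{\varepsilon}\Big)\Big\}.$$

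**(iii)** In general, $\mathcal B/\sqrt L\lesssim\mathrm{Reg}^\star\lesssim L\log(2C)\,\mathcal B$, where
$$\mathcal B=\min\Big\{R,\ \sqrt C\varepsilon_{\rm RM}+\min\{\Delta_\infty,\sqrt C\Delta_2\}\frac{\sqrt T}{\varepsilon}+\min\Big\{\frac{\Delta_\infty}\varepsilon,\ \Delta_2\sqrt{\tfrac{CT}{\varepsilon\delta}}\Big\}\Big\}.$$

So mean-square sensitivity alone gives privacy, at an unavoidable cost polynomial in $1/\delta$. A bound on $\Delta_\infty$ makes that cost logarithmic, and in a long deployment the value of the bound does not affect the rate. Proofs are in Appendix C.

## 5 VoteITP: Accuracy in Place of Sensitivity

For a neural reward model, even $\Delta_2$ may be hard to certify. Suppose instead that $r_1,\dots,r_m$ are trained on disjoint parts of $D$, as in [4, 5]. Adjacent ensembles then differ arbitrarily in one model. Call a prompt $x$ *accurate* if at least 95% of the models satisfy $\|r_j-r^*\|_x\le\varepsilon_{\rm RM}$.

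Put $b=60\varepsilon_{\rm RM}$, and assume $b\le R$, since otherwise sampling from $\pi_0$ suffices. Let $a=18\log(2R/b)$ and
$$g(t)=\begin{cases}e^{a(t-3/4)}/a,&t\le3/4,\\ 1/a+t-3/4,&t\ge3/4.\end{cases}$$

> **Algorithm 2: VoteITP**
>
> **Require:** prompt $x$, base policy $\pi_0$, models $r_1,\dots,r_m$, number of candidates $n$.
> 1. Draw $y_1,\dots,y_n\sim\pi_0(\cdot|x)$. Let $\mu$ be uniform on $[n]$, with $L^2$ norm $\|\cdot\|_\mu$.
> 2. Let $\alpha_1(\lambda)$ be the fraction of models with $b\le\|(r_j-\lambda)_+\|_\mu\le2b$. Let $\alpha_2(i,s)$ be the fraction with $r_j(x,y_i)>s$.
> 3. On $\Omega=\{(i,\lambda,s):-2b\le\lambda<s\le R\}$ with measure $\nu=b^{-2}\mu\otimes d\lambda\otimes ds$, set $F=g(\min\{\alpha_1,\alpha_2\})$. Set $G=g(1-4\|F\|_\nu)$.
> 4. With probability $G^2/(G^2+\|F\|_\nu^2)$ return $y_1$. Otherwise draw $(i,\lambda,s)$ with density proportional to $F^2$ and return $y_i$.

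The function $F$ is piecewise constant, so step 4 takes time polynomial in $m$ and $n$. The Jacobian identity behind Theorem 3.1 now says that every model, however wrong, votes for a region of $\Omega$ of the same volume.

**Theorem 5.1 (VoteITP privacy and regret).** There is a universal constant $c$ for which the following hold.

- **(a)** If $m\ge c(\sqrt{TL}+aL)/\varepsilon$, then $T$ adaptive rounds of VoteITP are $(\varepsilon,\delta)$-DP, with no assumption on the models.
- **(b)** If $n\ge(R/\varepsilon_{\rm RM})^2\log(R/\varepsilon_{\rm RM})$, then on every accurate prompt the regret against every $\pi^*$ is at most $c\sqrt{C^{\pi^*}(x)}\,\varepsilon_{\rm RM}$.

**Theorem 5.2 (Ensemble size).** Let $\delta\le(\varepsilon/T)^2$. Suppose an $(\varepsilon,\delta)$-DP mechanism on $m$ models has regret at most $\rho$ on every accurate prompt, against comparators of coverage $C\ge2$. Then
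$$\rho\gtrsim\min\Big\{R,\ \sqrt C\,\varepsilon_{\rm RM}\frac{\sqrt{TL}}{m\varepsilon+L}\Big\}.$$

Thus, when $T\gg a^2L$ and $\sqrt C\varepsilon_{\rm RM}\ll R$, the budget at which privacy becomes free is of order $\sqrt{TL}/m$. It depends on neither the coverage, the reward error nor the reward range. Proofs are in Appendix D.

**Conclusion.** Privacy in inference-time alignment can be calibrated in the same norm as accuracy, and randomized pessimism attains the optimal rates. Our results are theoretical, and the constants are not optimized. Two gaps remain. One is the logarithms in Corollary 4.2(iii). The other is the number of candidates, which exceeds what ITP needs when it is tuned to a known small $C$.

## Appendix A. Related work

*Pessimism.* The truncated linear weights come from ITP [1], and the link $v+\tau\log v$ comes from $\chi$PO [3]. The quantity $\|(r-\lambda)_+\|$ is familiar from duality in $\chi^2$-robust optimization [6]. The privacy model is that of [2]. Training the reward model privately [7] is an alternative that requires a private learning algorithm.

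*Stable selection.* The pointwise bound in Theorem 3.1 follows the analysis of the exponential mechanism [8]. Antonova et al. [9] give each candidate its own known sensitivity. In our setting the unstable responses are unknown and vary with the record. Closest to the Hellinger bound is the work of Epasto et al. [10]. They construct a soft-max that is Lipschitz between unweighted $\ell_p$ norms, and show that Rényi divergences of order at least one force a logarithm of the dimension. We use a base measure, allow reward error, and control Hellinger distance, which composes at rate $\sqrt T$.

*Composition, ensembles and lower bounds.* Hellinger distance is used as a privacy measure in [11], and Lemma B.1(b) is an instance of the moment method [12]. Hot PATE [13] privately aggregates teachers' distributions, without addressing regret under reward error. Our lower bounds are fingerprinting arguments [14, 15], with Theorem 4.1 phrased through Stein's exchangeable pairs. Gaining the factor $\sqrt L$ from group privacy is due to [16].

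## Appendix B. Proofs for RandITP

For $\tau>0$, differentiation gives
$$\psi'=\frac{\psi}{\psi+\tau},\qquad u'=\Big(1-\frac{\tau^2}{(\psi+\tau)^2}\Big)\psi',\qquad(\log u)'=\frac{\psi+2\tau}{(\psi+\tau)^2}\in\Big(0,\frac2\tau\Big].$$
For every $\tau\ge0$, the functions $\psi$ and $u$ are therefore nondecreasing and 1-Lipschitz, and vanish at $-\infty$. Also $\psi^2$ is convex with derivative $2u$. Let $\mu$ be uniform on the $n$ candidates.

### B.1 Proof of Theorem 3.1

Fix the candidates and put $N_r(\lambda)=\|\psi(r-\lambda)\|_\mu$. This function decreases continuously from $\infty$ to $0$, strictly where it is positive. Since $(N_r^2)'=-2\,\mathbb E_\mu u(r-\lambda)$, every measurable $q\ge0$ satisfies
$$\frac1{b^2}\int\mathbb E_\mu[u(r-\lambda)]\;q\big(N_r(\lambda)/b\big)\,d\lambda=\int_0^\infty s\,q(s)\,ds.\tag{1}$$

Let $\chi(s)=f(s)/s$ on $[3,5]$ and $\chi=0$ elsewhere, and let $\omega_r(\lambda)=\chi(N_r(\lambda)/b)$. By the same change of variables, the random threshold has density $b^{-2}\omega_r(\lambda)\,\mathbb E_\mu u(r-\lambda)$. The returned index thus has $\mu$-density $W(r_i;\omega_r)$, where
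$$W(z;\omega)=\frac1{b^2}\int u(z-\lambda)\,\omega(\lambda)\,d\lambda .$$
Let $\zeta=\|r-r'\|_\mu/b$. We show that the Hellinger distance given the candidates is at most $4\zeta$. Since $H\le\sqrt2$, we may assume $\zeta\le1/2$.

**Step 1: Changing the score.** Fix $\omega=\omega_{r'}$, which is continuous, compactly supported and at most $1/3$. For fixed $z$, let
$$A(t)=\int_{-\infty}^tu'(t')\,\omega(z-t')\,dt'\le u(t)/3 .$$
Then $b^2\partial_zW=A(\infty)$. Using $u'\le1$,
$$A(\infty)^2=2\int A(t)u'(t)\omega(z-t)\,dt\le\tfrac23\int u(t)\omega(z-t)\,dt=\tfrac23b^2W .$$
So $\sqrt{W(\cdot\,;\omega)}$ is Lipschitz with constant $1/(\sqrt6\,b)$, and
$$\big\|\sqrt{W(r;\omega_{r'})}-\sqrt{W(r';\omega_{r'})}\big\|_\mu\le\zeta/\sqrt6 .$$

**Step 2: Changing the kernel.** The function $\sqrt\chi$ is continuous and 1-Lipschitz, because Cauchy–Schwarz gives $|(\sqrt\chi)'|^2\le\pi^2/12+1/108<1$ on $(3,5)$. Also $|N_r-N_{r'}|\le b\zeta$. Hence $|\sqrt{\omega_r}-\sqrt{\omega_{r'}}|\le\zeta$, and the difference vanishes unless $N_r/b\in[3-\zeta,5+\zeta]$. Apply the triangle inequality in $L^2(b^{-2}u(r_i-\lambda)\,d\lambda)$, average over $i$, and use (1):
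$$\big\|\sqrt{W(r;\omega_r)}-\sqrt{W(r;\omega_{r'})}\big\|_\mu^2\le\zeta^2\int_{3-\zeta}^{5+\zeta}s\,ds=8(1+\zeta)\zeta^2\le12\zeta^2 .$$

The two steps give a distance of at most $(\sqrt{12}+1/\sqrt6)\zeta\le4\zeta$. The first claim follows by averaging over the candidates, since $H^2$ is jointly convex and $\mathbb E\|r-r'\|_\mu^2=\|r-r'\|_x^2$.

**Step 3: The pointwise bound.** Fix the candidates and $\theta$, and let $\lambda,\lambda'$ be the two thresholds. By monotonicity, $\lambda'-\lambda$ lies between $\min_i(r_i'-r_i)$ and $\max_i(r_i'-r_i)$. The increments $(r_i'-\lambda')-(r_i-\lambda)$ therefore lie in an interval that contains $0$ and has length at most $2\|r-r'\|_\infty$.

The increments of $\log u$ then lie in an interval of length at most $4\|r-r'\|_\infty/\tau$. The increment of the log-normalizer lies in that same interval. This bounds the log-ratio of selection probabilities, and the bound survives averaging over $\theta$ and the candidates. ∎

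### B.2 Proof of Theorem 3.3

Write $C=C^{\pi^*}(x)\ge1$, $r=\hat r_D$ and $e=r-r^*$. Assume $b\le R/10$, since otherwise the bound is trivial. Define $\lambda_0$ by $\|\psi(r^*-\lambda_0)\|_x=10b$.

**The comparator.** We have $z\le\varphi(\psi(z))$, and $\varphi$ is concave and increasing. Jensen and Cauchy–Schwarz give
$$J(\pi^*;x)\le\lambda_0+\varphi\big(\mathbb E_{\pi^*}\psi(r^*-\lambda_0)\big)\le\lambda_0+\varphi(10b\sqrt C).\tag{2}$$

**The good event.** The variable $e^2$ lies in $[0,R^2]$ and has mean at most $b^2$. The variable $\psi(r^*-\lambda_0)^2$ has mean $100b^2$ and is at most $(10b+R)^2\le4R^2$. The multiplicative Chernoff bounds give
$$\Pr[\|e\|_\mu>2b]\le\exp(-2nb^2/R^2),\qquad\Pr[\|\psi(r^*-\lambda_0)\|_\mu<7b]\le\exp(-2nb^2/R^2).\tag{3}$$
These two events have total probability at most $2(b/R)^2$, so they contribute at most $b$ to the regret. Suppose neither occurs. Then $N_r(\lambda_0)\ge5b\ge\theta$, so $\lambda\ge\lambda_0$.

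**The algorithm.** Since $\psi$ is 1-Lipschitz, $\|\psi(\varphi(b)+e)\|_\mu\le3b\le\theta$. By convexity of $\psi^2$,
$$0\ge\mathbb E_\mu\psi(\varphi(b)+e)^2-\mathbb E_\mu\psi(r-\lambda)^2\ge2\,\mathbb E_\mu\big[u(r-\lambda)\,(\varphi(b)+\lambda-r^*)\big].$$
The output therefore has conditional expected true reward at least $\lambda_0+\varphi(b)$. By (2), the regret is at most
$$\varphi(10b\sqrt C)-\varphi(b)+b=10b\sqrt C+\tau\log(10\sqrt C).\qquad∎$$

### B.3 Proof of Theorem 3.4

By Theorem 3.1, it suffices to apply the following lemma with $\eta=4\Delta_2/b$ and, for part (b), $\kappa=4\Delta_\infty/\tau$.

**Lemma B.1 (Composition).** Suppose that on adjacent inputs, given any history, the laws $P_t,Q_t$ of the next response satisfy $H(P_t,Q_t)\le\eta$. The transcript is $(\varepsilon,\delta)$-DP if either

- **(a)** $T\eta^2\le\varepsilon\delta/2$, or
- **(b)** $T\eta^2\le\varepsilon^2/(40L)$ and $|\log(P_t/Q_t)|\le\kappa\le\varepsilon/(2L)$ always.

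*Proof.* Condition on the adversary's coins.

(a) In each round $\sum\sqrt{P_tQ_t}\ge1-\eta^2/2$. Summing out the rounds from last to first gives $\sum\sqrt{PQ}\ge(1-\eta^2/2)^T$, so $H(P,Q)^2\le T\eta^2$. For $p,q\ge0$, Young's inequality gives $p-e^\varepsilon q\le(\sqrt p-\sqrt q)^2/(1-e^{-\varepsilon})$. Hence $\sum(P-e^\varepsilon Q)_+\le2T\eta^2/\varepsilon\le\delta$.

(b) Let $\Lambda_t=\log(P_t/Q_t)$ and $s=2L/\varepsilon\ge1$, so that $|s\Lambda_t|\le1$. Under $P_t$ we have $\mathbb Ee^{-\Lambda_t}=1$ and
$$\eta^2\ge\mathbb E(1-e^{-\Lambda_t/2})^2\ge0.15\,\mathbb E\Lambda_t^2 .$$
Using $e^z-1-z\le0.72z^2$ on $[-1,1]$,
$$\mathbb Ee^{s\Lambda_t}=1+\mathbb E[e^{s\Lambda_t}-1-s\Lambda_t]+s\,\mathbb E[e^{-\Lambda_t}-1+\Lambda_t]\le1+10s^2\eta^2 .$$
Therefore $P(\sum_t\Lambda_t>\varepsilon)\le\exp(-s\varepsilon+10s^2T\eta^2)\le\delta$, which implies the claim. ∎

## Appendix C. Proofs for the Mean-Square Skyline

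We use two standard facts.

*Group privacy.* Let $k=\lfloor L/(4\varepsilon)\rfloor\ge L/(8\varepsilon)$. Inputs joined by $k$ adjacent steps satisfy
$$P(E)\le e^{k\varepsilon}Q(E)+\frac{e^{k\varepsilon}-1}{e^\varepsilon-1}\,\delta\le\delta^{-1/4}Q(E)+\delta^{3/4}/\varepsilon.\tag{4}$$

*The non-private skyline* [1]. Take two responses of mass $1/C$ each, and let $\hat r\equiv R/2$. Give them true rewards $R/2\pm\min\{R/2,\varepsilon_{\rm RM}\sqrt{C/2}\}$ in random order, and give all other responses $R/2$. Every mechanism then has regret
$$\gtrsim\min\{R,\sqrt C\varepsilon_{\rm RM}\}.\tag{5}$$

### C.1 Proof of Theorem 4.1

**The instance.** Fix integers $B,K\ge1$ and a step $h\le R/(2K)$. There are $T$ distinct prompts. Each has responses $(i,s)\in[B]\times\{\pm1\}$ of mass $1/(BC)$, and a null response $(1,0)$ carrying the remaining mass. Draw levels $\ell_{t,i}$ independently and uniformly from $\{\pm\frac12,\dots,\pm(K-\frac12)\}$. Both the model and the true reward equal
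$$r_\ell(x_t,(i,s))=R/2+hs\,\ell_{t,i}.$$

The comparator picks $i$ uniformly and takes the better sign. It has coverage $C$ and mean value $R/2+hK/2$. For outputs $(i_t,s_t)$, put $A(\ell)=\sum_ts_t\ell_{t,i_t}$ and $v=\mathbb EA(\ell)/T$. The average regret is $h(K/2-v)$.

**An exchangeable neighbor.** Form $\ell'$ as follows. Independently for each prompt, choose $i$ uniformly and move its level $l$ to $l\pm1$ with probability
$$\frac{K^2-(l\pm\frac12)^2}{2K^2},$$
leaving it unchanged otherwise. This kernel is symmetric and has drift $-l/K^2$. Thus $(\ell,\ell')$ is exchangeable. The two models differ by at most $h$ pointwise and by at most $h\sqrt{2/(BC)}$ in each $\|\cdot\|_x$.

Let $P$ and $Q$ be the joint laws of $(\ell,\ell',\text{outputs})$ when the mechanism runs on $r_\ell$ and on $r_{\ell'}$, respectively. Swapping $\ell$ and $\ell'$ exchanges $P$ and $Q$.

Put $Z=A(\ell)-A(\ell')$. Under $P$, given $\ell$ and the outputs, $Z$ is a sum of $T$ independent variables in $\{-1,0,1\}$. Each is nonzero with probability at most $1/B$, and
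$$\mathbb E_P[Z\mid\ell,\text{outputs}]=A(\ell)/(BK^2).\tag{6}$$

**Part (a).** Take
$$K=\Big\lceil\frac1{4\varepsilon}\Big\rceil,\qquad B=\Big\lceil\frac{T\varepsilon}{200\delta}\Big\rceil,\qquad h=\min\Big\{\frac R{2K},\ \Delta_\infty,\ \Delta_2\sqrt{BC/2}\Big\}.$$
Then $r_\ell$ and $r_{\ell'}$ are adjacent, and $p=T/B$ lies in $[100\delta/\varepsilon,200\delta/\varepsilon]$. Privacy and the swap give $P(Z>0)\le e^\varepsilon P(Z<0)+\delta$. Rearranging, and using $P(Z\ne0)\le p$,
$$\mathbb E_P\operatorname{sign}Z\le p\tanh(\varepsilon/2)+\delta .$$
If $M$ summands of $Z$ are nonzero, then $Z\le\operatorname{sign}Z+\binom M2$. Also $\mathbb E\binom M2\le p^2/2$. By (6),
$$v=\frac{K^2}{p}\,\mathbb E_PZ\le K^2\Big(\tanh\frac\varepsilon2+\frac\delta p+\frac p2\Big)\le K^2\Big(\tanh\frac\varepsilon2+\frac\varepsilon{50}\Big)\le0.49K .$$
The last step holds because either $K=1$, where $\tanh(1/2)<0.47$, or $K\varepsilon\le1/2$. The regret is at least $hK/100$, which proves (a).

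**Part (b).** Take $B=1$, $K=\lfloor\sqrt{T/(512L)}\rfloor\ge8$, and
$$h=\min\{R/(2K),\ k\Delta_\infty,\ k\Delta_2\sqrt{C/2}\}.$$
Linear interpolation joins $r_\ell$ to $r_{\ell'}$ in $k$ adjacent steps, so (4) applies. Consider the event
$$E=\{Z\ge T/(16K)\ \text{ and }\ A(\ell')\ge0\}.$$
Under $Q$, condition on $\ell'$ and on outputs with $A(\ell')\ge0$. Then $Z$ has mean $-A(\ell')/K^2\le0$, and Hoeffding's inequality gives $Q(E)\le e^{-T/(512K^2)}\le\delta$. By (4), $P(E)\le2\delta^{3/4}/\varepsilon<1/100$.

Suppose $v>K/4$. Since $A(\ell)\le TK$, we have $P(A(\ell)\ge TK/8)\ge1/7$. On that event $A(\ell')\ge TK/8-T\ge0$, and by (6) the conditional mean of $Z$ is at least $T/(8K)$. Hoeffding's inequality now gives $P(E)\ge(1-\delta)/7$, a contradiction.

So the regret is at least $hK/4$. Since $kK\gtrsim\sqrt{TL}/\varepsilon$, this proves (b). ∎

### C.2 Proof of Corollary 4.2

Parts (i) and (ii) follow from (5), Theorem 3.3, and parts (a) and (b), respectively, of Theorems 3.4 and 4.1. In (ii), the condition on $T$ makes the temperature term $O(\sqrt C\Delta_2\sqrt{TL}/\varepsilon)$.

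The lower bound in (iii) follows from (5) and Theorem 4.1 when $T\ge2^{15}L$. For smaller $T$, the second summand of $\mathcal B$ is at most $O(\sqrt L)$ times the third, so (5) and part (a) suffice.

For the upper bound, if $\Delta_\infty\ge\sqrt C\Delta_2$, use the better calibration in Theorem 3.4. Otherwise take $b=\varepsilon_{\rm RM}$ and $\tau=26\Delta_\infty(\sqrt{TL}+L)/\varepsilon$. A pointwise log-ratio bound $\kappa\le1$ implies $H\le\kappa$, so Lemma B.1(b) applies with $\eta=\kappa=4\Delta_\infty/\tau$. Theorem 3.3 finishes the proof. ∎

## Appendix D. Proofs for VoteITP

The function $g$ is increasing and 1-Lipschitz, and $\log g$ is $a$-Lipschitz. On $(-\infty,2/3]$ both $g$ and $g'$ are at most $e^{-a/12}$. Since $\nu(\Omega)\le\frac92(R/b)^2$, the choice of $a$ gives
$$e^{-a/6}\max\{1,\nu(\Omega)\}\le b/R\le1.\tag{7}$$
Let $\Omega_0=\{\min\{\alpha_1,\alpha_2\}\ge2/3\}\subseteq\Omega$.

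### D.1 Proof of Theorem 5.1(a)

Fix the candidates. Say that a model *approves* $(i,\lambda,s)$ if it meets both conditions in step 2. By (1) with $\tau=0$, each model approves a set of measure $\int_1^2s\,ds=3/2$. Each point of $\Omega_0$ is approved by at least a third of the models, so $\nu(\Omega_0)\le9/2$.

Replacing one model changes $\min\{\alpha_1,\alpha_2\}$ by at most $1/m$. Mark the new quantities with primes. Splitting $\Omega$ into $\Omega_0\cup\Omega_0'$ and its complement, and using (7),
$$\|F-F'\|_\nu^2\le(9+1)/m^2 .$$
Hence $|G-G'|\le16/m$ and $|\log(G/G')|\le16a/m$. Pointwise, $|\log(F/F')|\le a/m$.

The vector $V=(F,G)\in L^2(\nu)\oplus\mathbb R$ has norm at least $1/20$, because $\|F\|_\nu\le1/20$ forces $G\ge1/20$. Step 4 samples from the square of $V/\|V\|$. The two output laws are therefore at Hellinger distance at most
$$\Big\|\frac V{\|V\|}-\frac{V'}{\|V'\|}\Big\|\le\frac{\|V-V'\|}{\sqrt{\|V\|\|V'\|}}\le\frac{340}m,$$
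and their log-ratio is at most $64a/m$ in absolute value. Both bounds survive averaging over the candidates. Apply Lemma B.1(b). ∎

### D.2 Proof of Theorem 5.1(b)

Assume $b\le R/10$, since otherwise the claim is trivial. Put $d=2\varepsilon_{\rm RM}=b/30$ and $N(\lambda)=\|(r^*-\lambda)_+\|_\mu$. Define $\lambda_0$ as in B.2, with $\tau=0$.

**The good event.** Apply the first bound in (3) to each accurate model, with $\varepsilon_{\rm RM}$ in place of $b$, and then Markov's inequality to the number of failures. Together with the second bound in (3), this shows that the following hold except with probability $21(\varepsilon_{\rm RM}/R)^2$:

- a set $\mathcal G$ of at least $0.9m$ models has $\|r_j-r^*\|_\mu\le d$;
- $N(\lambda_0)\ge7b$.

The exception contributes at most $b$ to the regret, so assume both.

Let $\gamma(i)^2=\frac{20}m\sum_{j\in\mathcal G}(r_j-r^*)(x,y_i)^2$, so that $\|\gamma\|_\mu\le5d$. At each $i$, at least $0.85m$ models are within $\gamma(i)$ of $r^*$. Consequently:

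- $\alpha_2\ge0.85$ if $s<r^*-\gamma$, and $\alpha_2\le0.15$ if $s\ge r^*+\gamma$.
- $\alpha_1\ge0.9$ if $N(\lambda)\in[b+d,2b-d]$, and $\alpha_1\le0.1$ if $N(\lambda)\notin[b-d,2b+d]$.

**The sample lies in $\Omega_0$.** We have $F\ge0.1$ on the set where $N(\lambda)\in[b+d,2b-d]$ and $\lambda<s<r^*-\gamma$. By (1) applied to $r^*-\gamma$, this set has measure at least
$$\frac{(2b-6d)^2-(b+d)^2}{2b^2}\ge1 .$$
So $\|F\|_\nu\ge0.1$, and $G\le g(0.6)$. By (7), $G^2$ and $\int_{\Omega\setminus\Omega_0}F^2\,d\nu$ are each at most $b/R$. Thus step 4 draws a point of $\Omega_0$ except with probability $200b/R$.

**The value on $\Omega_0$.** Fix $\lambda$ with $\alpha_1(\lambda)\ge2/3$. Then $b-d\le N(\lambda)\le2b+d$, so $\lambda\ge\lambda_0$. Given $\lambda$ and $\Omega_0$, candidate $i$ has weight $w(i)=\int F^2\mathbf 1_{\Omega_0}\,ds$.

Put $z=r^*-\lambda$ and $c_\lambda=g(\min\{\alpha_1(\lambda),0.85\})^2$. Since $g(1)\le2.5\,g(0.85)$,
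$$c_\lambda(z-\gamma)_+\le w\le6.25\,c_\lambda(z+\gamma)_+ .$$
Treating $z\ge0$ and $z<0$ separately gives $wz\ge c_\lambda(z_+^2-z_+\gamma-2\gamma^2)$. Therefore
$$\mathbb E_\mu[wz]\ge c_\lambda\big(N(\lambda)-2\|\gamma\|_\mu\big)\big(N(\lambda)+\|\gamma\|_\mu\big)\ge0 .$$
The conditional expected true reward is thus at least $\lambda\ge\lambda_0$. By (2), the regret is at most $10b\sqrt{C^{\pi^*}(x)}+201b$. ∎

### D.3 Proof of Theorem 5.2

Split the models into $m'=\lceil m/k\rceil\le1+8m\varepsilon/L$ groups of size at most $k$, and let $K=\lfloor\sqrt{T/L}/(4m')\rfloor$. If $K=0$, the claim follows from the instance in (5). Otherwise $K\gtrsim\sqrt{TL}/(m\varepsilon+L)$. Put
$$h=\min\{R/2,\ K\sqrt C\varepsilon_{\rm RM}/50\}.$$

**The instance.** Prompt $t$ has responses $s=\pm1$ of mass $1/C$ each, and a null response $s=0$. The true reward is $R/2+hs\xi_t$, with the $\xi_t$ independent and uniform on $[-1,1]$. Let $S_{jt}$ be a sum of $K^2$ signs with mean $\xi_t$, all signs being independent given $\xi$. Every model in group $j$ reports $R/2+hsS_{jt}/K^2$.

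Each model has expected squared error at most $2h^2/(CK^2)\le\varepsilon_{\rm RM}^2/1250$. By two applications of Markov's inequality, a prompt is inaccurate with probability at most $0.016$.

Let $s_t$ be the outputs and $v=\frac1T\sum_t\mathbb E[s_t\xi_t]$. The comparator $\operatorname{sign}\xi_t$ has coverage $C$, so
$$h(\tfrac12-v)\le\rho+0.032h.$$
It suffices to show $v\le1/4$.

**Fingerprinting.** Let $Z_j=\sum_ts_t(S_{jt}-K^2\xi_t)$. The posterior mean of $\xi_t$ given the models is $\sum_jS_{jt}/(m'K^2+2)$. It follows that $\sum_j\mathbb EZ_j=2Tv$.

Now run the mechanism with group $j$ replaced by a copy that is independent given $\xi$, keeping the original $S_{jt}$ in $Z_j$. In this experiment, Hoeffding's inequality gives $\Pr[Z_j>K\sqrt{2TL}]\le\delta$. By (4), the same event has probability at most $2\delta^{3/4}/\varepsilon\le1/T$ in the original experiment. Since $|Z_j|\le2TK^2$,
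$$\mathbb EZ_j\le K\sqrt{2TL}+2K^2\le2K\sqrt{TL}.$$
Hence $v\le m'K\sqrt{L/T}\le1/4$, and $\rho\ge h/5$. ∎
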